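\documentclass[english,9pt,technote]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Wc}{\tilde{W}_{c}}
\newcommand{\Wa}{\tilde{W}_{a}}
\newcommand{\tht}{\tilde{\theta}}
\newcommand{\vlo}{\underline{\upsilon}}
\newcommand{\vhi}{\overline{\upsilon}}

\begin{document}

\title{A Short Proof of Local Ultimate Boundedness for Approximate Optimal Station Keeping of a Marine Craft}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability of the learning controller of Walters et al.\ for station keeping of a fully actuated marine craft in a bounded irrotational current is revisited. Under the original model and rank assumptions, and provided the approximation errors and initial errors satisfy explicit bounds, the state and the policy error are shown to be uniformly ultimately bounded. The proof passes one scalar estimate through the identifier, the critic, the actor, and the vehicle in turn. It uses no composite Lyapunov function and no expansion of the Bellman error, and the three original gain conditions are not imposed. The original sufficient conditions cannot be kept as printed, since an example satisfies all of them and has unbounded trajectories. With its constants and its radius condition corrected, the original theorem is also recovered, ultimate bound included, by adding the four subsystem estimates.
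\end{abstract}

\section{Introduction}

A marine craft that holds a position against a current must trade accuracy against propulsive effort, often with poorly known hydrodynamics. Walters, Kamalapurkar, Voight, Schwartz, and Dixon \cite{W17} address this problem by combining a concurrent learning identifier with an actor-critic approximation of the optimal policy. Their Theorem~1 asserts that the state and the policy error are uniformly ultimately bounded (UUB) without persistence of excitation.\footnote{All references to \cite{W17}, including equation numbers, are to its arXiv version of October 2017.}

The proof in \cite{W17}, like those in the closely related results \cite{K13,K15}, adds the Lyapunov functions of the subsystems, expands the Bellman error, and dominates the resulting cross terms through gain conditions. Subsystems have also been studied separately. Results such as \cite{Bhasin} treat the critic as a perturbed stable system under persistence of excitation, and \cite{Ochoa} proves an input-to-state estimate for a critic trained on optimal demonstrations. In \cite{Osinenko}, a different actor-critic scheme is refuted by a counterexample, and its critic is bounded on the assumption that the plant is stable. Combining subsystem bounds around a loop is the small-gain idea \cite{JMW}, which is applied to discrete-time actor-critic methods in \cite{OG}.

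In this note, that idea is applied to the unmodified controller of \cite{W17}. Two observations suffice. By the Hamilton-Jacobi-Bellman (HJB) equation, the derivative of the value function is the squared input error minus the running cost. Each of the three adaptive laws is a regression, so the derivative of its Lyapunov function is likewise at most a squared residual minus a squared error. If the residuals are small enough on a box, no subsystem can be the first to leave the box. This gives Theorem~\ref{thm:main}, which has the conclusion of \cite[Thm.~1]{W17} with explicit bounds on the residuals and initial errors in place of conditions (35)--(38) of \cite{W17}.

Some change in those conditions is unavoidable. The comparison functions in \cite[(38)]{W17} are interchanged, and the constants omit the normalized regressors. The Appendix shows that the printed theorem is false, even after the interchange is undone. Theorem~\ref{thm:orig} is the original statement with both defects corrected and the admissible initial errors made explicit. Its hypotheses are not claimed to imply those of Theorem~\ref{thm:main}, so it is proved as well, from the same two lemmas. That proof ends by adding the four Lyapunov functions as in \cite{W17}; there, the saving is limited to the derivation of the estimates.

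\section{Vehicle Model}

Sections II--V recall the setting of \cite{W17}. The craft obeys \cite{Fossen}
\begin{gather*}
\dot{\eta}=J_{E}(\eta)\nu,\\
M_{RB}\dot{\nu}+C_{RB}(\nu)\nu+M_{A}\dot{\nu}_{r}+Y_{H}(\nu_{r})\theta+G_{0}(\eta)=\tau_{b},
\end{gather*}
where $\eta,\nu,\tau_{b}\in\mathbb{R}^{n}$ are the pose, velocity, and input, and $\nu_{r}=\nu-\nu_{c}$ is the velocity relative to the current. The term $Y_{H}\theta$ collects the hydrodynamic Coriolis and damping forces, with $\theta\in\mathbb{R}^{p}$ unknown. The signals $\nu_{c},\dot{\nu}_{c}$ are measured and continuous, and $\nu_{c}$ is bounded. The model is locally Lipschitz, and the state $\zeta\triangleq[\eta^{T}\ \nu^{T}]^{T}$ is considered on a compact neighborhood $\chi$ of the origin.

\begin{assumption}\label{as:1}
A submerged craft is neutrally buoyant. If roll and pitch are modeled, the center of gravity lies directly below the center of buoyancy. In particular, $G_{0}(0)=0$.
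\end{assumption}

With $M\triangleq M_{RB}+M_{A}$, the model reads $\dot{\zeta}=Y\theta+f_{0}+g\tau_{b}$, where $Y\triangleq-gY_{H}(\nu_{r})$,
\[
g\triangleq\begin{bmatrix}0\\M^{-1}\end{bmatrix},\quad
f_{0}(\zeta,\dot{\nu}_{c})\triangleq\begin{bmatrix}J_{E}\nu\\M^{-1}(M_{A}\dot{\nu}_{c}-C_{RB}\nu-G_{0})\end{bmatrix}.
\]

\section{System Identifier}

The identifier uses concurrent learning \cite{CJ}. A subscript $j$ denotes evaluation at the $j$th of $J$ recorded data points, and $\dot{\bar{\zeta}}_{j}$ is the numerically computed state derivative there.

\begin{assumption}\label{as:2}
The data satisfy $\underline{y}\triangleq\lambda_{\min}(\sum_{j}Y_{j}^{T}Y_{j})>0$, and the errors $d_{j}\triangleq\dot{\bar{\zeta}}_{j}-\dot{\zeta}_{j}$ satisfy $\nm{d_{j}}\leq\bar{d}$.
\end{assumption}

Let $\tilde{\zeta}\triangleq\zeta-\hat{\zeta}$, $\tht\triangleq\theta-\hat{\theta}$, and $Z_{P}\triangleq[\tilde{\zeta}^{T}\ \tht^{T}]^{T}$. The estimates follow
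\begin{align*}
\dot{\hat{\zeta}}&=Y\hat{\theta}+f_{0}+g\tau_{b}+k_{\zeta}\tilde{\zeta},\\
\dot{\hat{\theta}}&=\Gamma_{\theta}Y^{T}\tilde{\zeta}+\Gamma_{\theta}k_{\theta}\sum_{j}Y_{j}^{T}(\dot{\bar{\zeta}}_{j}-f_{0j}-g\tau_{bj}-Y_{j}\hat{\theta}),
\end{align*}
where $k_{\theta}>0$, the matrices $k_{\zeta},\Gamma_{\theta}$ are diagonal and positive definite, and $\underline{k_{\zeta}}\triangleq\lambda_{\min}(k_{\zeta})$. Hence
\begin{equation}\label{eq:id}
\begin{aligned}
\dot{\tilde{\zeta}}&=Y\tht-k_{\zeta}\tilde{\zeta},\\
\Gamma_{\theta}^{-1}\dot{\tht}&=-Y^{T}\tilde{\zeta}-k_{\theta}\sum_{j}Y_{j}^{T}(Y_{j}\tht+d_{j}).
\end{aligned}
\end{equation}

\section{Problem Formulation}

\subsection{Residual Model}

Without current, the drift is $f(\zeta)\triangleq Y_{res}\theta+f_{0}(\zeta,0)$, where $Y_{res}\triangleq-gY_{H}(\nu)$. Let $Y_{c}\triangleq Y_{H}(\nu_{r})-Y_{H}(\nu)$. The applied input is $\tau_{b}=\hat{u}-M_{A}\dot{\nu}_{c}+Y_{c}\hat{\theta}$, with $\hat{u}$ defined in Section~V, so that
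\begin{equation}\label{eq:plant}
\dot{\zeta}=f+gu,\qquad u\triangleq\hat{u}-Y_{c}\tht.
\end{equation}

\subsection{Nonlinear Optimal Regulation Problem}

The running cost is $r(\zeta,v)\triangleq\zeta^{T}Q\zeta+\nm{v}_{R}^{2}$, where $\nm{v}_{R}^{2}\triangleq v^{T}Rv$, the matrices $Q,R$ are symmetric positive definite, and $\underline{q}\triangleq\lambda_{\min}(Q)$. A prime denotes $\partial/\partial\zeta$. As in \cite{W17}, the infinite-horizon value function $V$ of $\dot{\zeta}=f+gv$ is assumed to be a continuously differentiable, positive definite solution of the HJB equation
\[
r(\zeta,u^{*})+V'(f+gu^{*})=0,\qquad u^{*}\triangleq-\tfrac{1}{2}R^{-1}g^{T}V'^{T}.
\]
The quadratic $v\mapsto r(\zeta,v)+V'(f+gv)$ therefore has minimum zero at $u^{*}$, which gives the classical identity (cf.\ \cite[Ch.~3]{SJK})
\begin{equation}\label{eq:hjb}
r(\zeta,v)+V'(f+gv)=\nm{v-u^{*}}_{R}^{2},\quad\forall v\in\mathbb{R}^{n}.
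\end{equation}

\section{Approximate Policy}

On $\chi$, write $V=W^{T}\sigma+\epsilon$, with ideal weights $W\in\mathbb{R}^{l}$ and a continuously differentiable basis $\sigma$. The critic and actor weights $\hat{W}_{c},\hat{W}_{a}$ have errors $\Wc\triangleq W-\hat{W}_{c}$ and $\Wa\triangleq W-\hat{W}_{a}$. The policy is $\hat{u}\triangleq-\frac{1}{2}R^{-1}g^{T}\sigma'^{T}\hat{W}_{a}$, so
\begin{equation}\label{eq:pol}
\hat{u}-u^{*}=\tfrac{1}{2}R^{-1}g^{T}(\sigma'^{T}\Wa+\epsilon'^{T}).
\end{equation}
The regressor, its normalization, and the Bellman error are
\begin{gather*}
\omega\triangleq\sigma'\big(Y_{res}\hat{\theta}+f_{0}(\zeta,0)+g\hat{u}\big),\qquad\rho\triangleq1+k_{\rho}\omega^{T}\Gamma\omega,\\
\delta\triangleq r(\zeta,\hat{u})+\hat{W}_{c}^{T}\omega.
\end{gather*}
A subscript $k$ denotes evaluation at the $k$th of $N$ fixed states $\zeta_{k}\in\chi$, using the current estimates.

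\begin{assumption}\label{as:3}
There is a constant $\underline{c}>0$ such that $\sum_{k}\omega_{k}\omega_{k}^{T}/\rho_{k}\succeq\underline{c}I$ at all times along the solutions considered.
\end{assumption}

The update laws are
\begin{align}
\dot{\hat{W}}_{c}&=-\Gamma\Big(k_{c1}\frac{\omega}{\rho}\delta+\frac{k_{c2}}{N}\sum_{k}\frac{\omega_{k}}{\rho_{k}}\delta_{k}\Big),\label{eq:wc}\\
\dot{\Gamma}&=\varsigma\Big(\beta\Gamma-k_{c1}\Gamma\frac{\omega\omega^{T}}{\rho}\Gamma\Big),\label{eq:gam}\\
\dot{\hat{W}}_{a}&=\operatorname{proj}\{-k_{a}(\hat{W}_{a}-\hat{W}_{c})\},\label{eq:wa}
\end{align}
where $k_{\rho},k_{c1},k_{c2},k_{a},\beta>0$ and $0\prec\Gamma(t_{0})\preceq\overline{\Gamma}I$. The switch $\varsigma$ is $1$ if $\nm{\Gamma}<\overline{\Gamma}$ and $0$ if $\nm{\Gamma}>\overline{\Gamma}$.\footnote{Any $\varsigma\in[0,1]$ is allowed at equality. The resulting differential inclusion is upper semicontinuous with compact convex values, so solutions exist and continue as long as they remain in a compact set \cite[\S7]{Filippov}. The results apply to every such solution, and derivatives are understood almost everywhere.} The smooth projection acts on a convex set containing $W$ and $\hat{W}_{a}(t_{0})$. Only its standard property $\Wa^{T}\operatorname{proj}\{v\}\geq\Wa^{T}v$ is used \cite[Sec.~4.4]{IS}.

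The matrix $\Gamma$ is bounded by the usual argument (cf.\ \cite[Lem.~1]{K15}). It is frozen whenever $\nm{\Gamma}>\overline{\Gamma}$, and
\begin{equation}\label{eq:ginv}
\tfrac{d}{dt}\Gamma^{-1}=\varsigma\big(k_{c1}\omega\omega^{T}/\rho-\beta\Gamma^{-1}\big)\preceq k_{c1}\omega\omega^{T}/\rho.
\end{equation}
If $\nm{\omega}\leq\bar{\omega}$ and $\nm{v}=1$, the equality shows that $v^{T}\Gamma^{-1}v$ cannot increase while it exceeds $k_{c1}\bar{\omega}^{2}/\beta$. Thus, for as long as $\nm{\omega}\leq\bar{\omega}$,
\begin{equation}\label{eq:gbd}
\underline{\Gamma}I\preceq\Gamma\preceq\overline{\Gamma}I,\quad
\underline{\Gamma}^{-1}\triangleq\max\{\nm{\Gamma(t_{0})^{-1}},k_{c1}\bar{\omega}^{2}/\beta\}.
\end{equation}
Every compact set of values of $(\zeta,\Wa,\tht)$ provides such an $\bar{\omega}$.

\section{Stability Analysis}

A signal $x$ is called UUB with bound $b$ if, for each $b_{1}>b$, there is a $T_{1}$ such that $\nm{x(t)}\leq b_{1}$ for all $t\geq t_{0}+T_{1}$, where $T_{1}$ is independent of $t_{0}$ and of the admissible initial condition.

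\subsection{Subsystem Estimates}

Define $V_{P}\triangleq\frac{1}{2}\nm{\tilde{\zeta}}^{2}+\frac{1}{2}\tht^{T}\Gamma_{\theta}^{-1}\tht$, $V_{c}\triangleq\frac{1}{2}\Wc^{T}\Gamma^{-1}\Wc$, and $V_{a}\triangleq\frac{1}{2}\nm{\Wa}^{2}$. The Bellman error is affine in the critic weights:
\[
\delta=\Delta-\xi,\qquad\Delta\triangleq r(\zeta,\hat{u})+W^{T}\omega,\qquad\xi\triangleq\omega^{T}\Wc.
\]
The residual $\Delta$ is a continuous function of $(\zeta,\Wa,\tht)$ alone.

\begin{lem}\label{lem:four}
Along closed-loop solutions with $\zeta\in\chi$,
\begin{align}
\dot{V}_{P}&=-\tilde{\zeta}^{T}k_{\zeta}\tilde{\zeta}-k_{\theta}\sum_{j}\big(\nm{Y_{j}\tht}^{2}+d_{j}^{T}Y_{j}\tht\big),\label{eq:dP}\\
\dot{V}_{c}&\leq k_{c1}\frac{\xi\Delta-\frac{1}{2}\xi^{2}}{\rho}+\frac{k_{c2}}{N}\sum_{k}\frac{\xi_{k}\Delta_{k}-\xi_{k}^{2}}{\rho_{k}},\label{eq:dc}\\
\dot{V}_{a}&\leq k_{a}\big(\Wa^{T}\Wc-\nm{\Wa}^{2}\big),\label{eq:da}\\
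\dot{V}&=\nm{u-u^{*}}_{R}^{2}-r(\zeta,u).\label{eq:dV}
\end{align}
\end{lem}
\begin{IEEEproof}
Equation \eqref{eq:dP} follows from \eqref{eq:id}, since the two terms containing $Y$ cancel. In $\dot{V}_{c}$, the law \eqref{eq:wc} contributes $k_{c1}\xi\delta/\rho+\frac{k_{c2}}{N}\sum_{k}\xi_{k}\delta_{k}/\rho_{k}$, and \eqref{eq:ginv} contributes at most $k_{c1}\xi^{2}/(2\rho)$. The projection property with $v=k_{a}(\Wa-\Wc)$ gives \eqref{eq:da}. Finally, \eqref{eq:dV} is \eqref{eq:hjb} with $v=u$.
\end{IEEEproof}

The next lemma is a standard fact (cf.\ \cite[Thm.~4.18]{Khalil}).

\begin{lem}\label{lem:scalar}
Let $\vlo\leq\vhi$ be class $\mathcal{K}_{\infty}$ functions, $\Phi\triangleq\vlo^{-1}\circ\vhi$, $\gamma>0$, and $K\geq0$. Suppose that on $[t_{0},T)$ a locally absolutely continuous function $S$ satisfies
\[
\vlo(\nm{x})\leq S\leq\vhi(\nm{x}),\qquad\dot{S}\leq\gamma(K^{2}-\nm{x}^{2}).
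\]
Then $\nm{x}\leq\Phi(\max\{K,\nm{x(t_{0})}\})$ on $[t_{0},T)$. If $T=\infty$, then $x$ is UUB with bound $\Phi(K)$ for $x(t_{0})$ in any bounded set.
\end{lem}
\begin{IEEEproof}
Let $K_{1}\geq K$. If $S>\vhi(K_{1})$, then $\nm{x}>K_{1}$ and $\dot{S}\leq-\gamma(K_{1}^{2}-K^{2})$. Hence the inequality $S\leq\vhi(K_{1})$, which implies $\nm{x}\leq\Phi(K_{1})$, persists once it holds. For $K_{1}=\max\{K,\nm{x(t_{0})}\}$ it holds at $t_{0}$. For any $K_{1}>K$ it holds after a time of at most $\vhi(\nm{x(t_{0})})/(\gamma(K_{1}^{2}-K^{2}))$.
\end{IEEEproof}

\subsection{Main Result}

Fix positive radii $r_{\zeta},r_{W},r_{\theta}$ such that $\chi$ contains the ball $\nm{\zeta}\leq r_{\zeta}$, and let
\[
\mathcal{B}\triangleq\{(\zeta,\Wa,\tht):\nm{\zeta}\leq r_{\zeta},\ \nm{\Wa}\leq r_{W},\ \nm{\tht}\leq r_{\theta}\}.
\]
With $\gamma_{P}\triangleq\min\{2\underline{k_{\zeta}},k_{\theta}\underline{y}\}$, the residuals on $\mathcal{B}$ are measured by
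\begin{gather*}
K_{P}^{2}\triangleq\frac{k_{\theta}J\bar{d}^{2}}{\gamma_{P}},\qquad
K_{\zeta}^{2}\triangleq\frac{1}{\underline{q}}\sup_{\mathcal{B},\,t}\nm{u-u^{*}}_{R}^{2},\\
K_{c}^{2}\triangleq\frac{1}{\underline{c}}\sup_{\mathcal{B}}\Big(\frac{Nk_{c1}}{k_{c2}}\Delta^{2}+\sum_{k}\Delta_{k}^{2}\Big).
\end{gather*}
Let $\Phi_{P},\Phi_{c},\Phi_{\zeta}$ be the functions $\Phi$ of Lemma~\ref{lem:scalar} for $V_{P},V_{c},V$. Thus $\Phi_{P}$ is multiplication by the square root of the condition number of $\operatorname{diag}(I,\Gamma_{\theta})$, and $\Phi_{c}$ is multiplication by $(\overline{\Gamma}/\underline{\Gamma})^{1/2}$, with $\underline{\Gamma}$ from \eqref{eq:gbd} for $\mathcal{B}$. The function $\Phi_{\zeta}$ exists because a continuous positive definite function on a closed ball lies between two class $\mathcal{K}$ functions of the norm \cite[Lem.~4.3]{Khalil}, and these can be extended to class $\mathcal{K}_{\infty}$. For $V_{a}$, the function $\Phi$ is the identity.

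\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold and that
\begin{equation}\label{eq:cond}
\Phi_{P}(K_{P})<r_{\theta},\quad\Phi_{c}(K_{c})<r_{W},\quad\Phi_{\zeta}(K_{\zeta})<r_{\zeta}.
\end{equation}
Then every solution that satisfies $\Phi_{P}(\nm{Z_{P}})<r_{\theta}$, $\Phi_{c}(\nm{\Wc})<r_{W}$, $\nm{\Wa}<r_{W}$, and $\Phi_{\zeta}(\nm{\zeta})<r_{\zeta}$ at $t_{0}$ exists for all $t\geq t_{0}$ and remains in $\mathcal{B}$. The state $\zeta$ is UUB with bound $\Phi_{\zeta}(K_{\zeta})$, the error $Z_{P}$ with bound $\Phi_{P}(K_{P})$, and the errors $\Wc,\Wa$ with bound $\Phi_{c}(K_{c})$. The policy error $\hat{u}-u^{*}$ is UUB with bound
\[
\tfrac{1}{2}\nm{R^{-1}g^{T}}\sup_{\nm{\zeta}\leq r_{\zeta}}\big(\nm{\sigma'}\Phi_{c}(K_{c})+\nm{\epsilon'}\big).
\]
\end{thm}
\begin{IEEEproof}
Since $\Phi(s)\geq s$, the solution starts in the interior of $\mathcal{B}$. Let $[t_{0},T)$ be the longest interval on which it exists and stays there. Apply $2|x^{T}y|\leq\nm{x}^{2}+\nm{y}^{2}$ to the products in \eqref{eq:dP}--\eqref{eq:da}. Using $\rho,\rho_{k}\geq1$ and Assumptions \ref{as:2} and \ref{as:3}, Lemma~\ref{lem:four} gives, on $[t_{0},T)$,
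\begin{align*}
2\dot{V}_{P}&\leq\gamma_{P}\big(K_{P}^{2}-\nm{Z_{P}}^{2}\big),\\
2\dot{V}_{c}&\leq\tfrac{k_{c2}\underline{c}}{N}\big(K_{c}^{2}-\nm{\Wc}^{2}\big),\\
2\dot{V}_{a}&\leq k_{a}\big(\nm{\Wc}^{2}-\nm{\Wa}^{2}\big),\\
\dot{V}&\leq\underline{q}\big(K_{\zeta}^{2}-\nm{\zeta}^{2}\big).
\end{align*}
By Lemma~\ref{lem:scalar} and \eqref{eq:cond}, the first, second, and fourth lines give $\sup\nm{Z_{P}}<r_{\theta}$, $\sup\nm{\Wc}<r_{W}$, and $\sup\nm{\zeta}<r_{\zeta}$, with suprema over $[t_{0},T)$. The third line, with $K=\sup\nm{\Wc}$, then gives $\sup\nm{\Wa}<r_{W}$. In view of \eqref{eq:gbd}, the solution stays in a compact set and away from the boundary of $\mathcal{B}$. Hence $T=\infty$.

The second part of Lemma~\ref{lem:scalar} now gives the ultimate bounds for $Z_{P}$, $\Wc$, and $\zeta$. For any $b>\Phi_{c}(K_{c})$, restart the third line with $K=b$ at the uniform time after which $\nm{\Wc}\leq b$. This gives the bound for $\Wa$, and \eqref{eq:pol} gives the bound for the policy.
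\end{IEEEproof}

\subsection{Recovery of the Original Sufficient Conditions}

The constants of \cite{W17} refer to the individual terms of $\Delta$, which were not needed above. Let $G\triangleq gR^{-1}g^{T}$. Identity \eqref{eq:hjb} with $v=\hat{u}$, followed by \eqref{eq:pol}, gives
\begin{align}
\Delta&=\nm{\hat{u}-u^{*}}_{R}^{2}-\epsilon'(f+g\hat{u})-W^{T}\sigma'Y_{res}\tht\nonumber\\
&=F-\epsilon'f-W^{T}\sigma'Y_{res}\tht,\label{eq:Delta}
\end{align}
where $F\triangleq\frac{1}{4}\Wa^{T}\sigma'G\sigma'^{T}\Wa+\frac{1}{2}\epsilon'G\sigma'^{T}W+\frac{1}{4}\epsilon'G\epsilon'^{T}$.

\begin{rem}
Condition \eqref{eq:cond} can be met through accuracy alone. Fix $r_{\zeta}$, $\underline{c}$, and any positive gains. Let $r_{\theta}=r_{W}^{2}\leq1$, and suppose $\nm{\epsilon'}\leq r_{W}^{2}$ on $\chi$. By \eqref{eq:plant}, \eqref{eq:pol}, and \eqref{eq:Delta}, $K_{c}\leq Cr_{W}^{2}$ and $K_{\zeta}\leq Cr_{W}$, where $C$ and $\Phi_{c}$ depend on the model, the basis, and the gains, but can be chosen independently of $r_{W}$. Thus \eqref{eq:cond} holds if $r_{W}$ and $\bar{d}/r_{W}^{2}$ are small enough. In particular, for an exact basis and exact data, it can be satisfied for all gains for which Assumption~\ref{as:3} holds.
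\end{rem}

Let $Z\triangleq[\zeta^{T}\ \Wc^{T}\ \Wa^{T}\ Z_{P}^{T}]^{T}$. In the rest of this section, bounds and suprema refer to a ball $\nm{Z}\leq r_{Z}$ on which $\zeta\in\chi$. Choose constants such that
\begin{gather*}
\nm{f}\leq L_{f}\nm{\zeta},\quad\nm{Y_{res}}\leq L_{Y}\nm{\zeta},\quad\nm{Y_{c}}\leq L_{Y_{c}}\nm{\zeta}+y_{c},\\
\nm{\omega}/\rho\leq\mu,\qquad\nm{\omega_{k}}/\rho_{k}\leq\mu.
\end{gather*}
As in \cite{K13}, $\mu=\frac{1}{2}(k_{\rho}\underline{\Gamma})^{-1/2}$ is always admissible. The constant $y_{c}$ allows for a current, under which $Y_{c}$ need not vanish at $\zeta=0$. With $\bar{v}\triangleq\nm{g}(\nm{W}\sup\nm{\sigma'}+\sup\nm{\epsilon'})$, define
\begin{gather*}
L_{1}\triangleq\mu k_{c1}L_{f}\sup\nm{\epsilon'},\qquad L_{3}\triangleq L_{Y_{c}}\bar{v},\\
L_{2}\triangleq\mu\nm{W}\Big(k_{c1}L_{Y}r_{Z}\sup\nm{\sigma'}+\frac{k_{c2}}{N}\sum_{k}\nm{\sigma_{k}'Y_{res,k}}\Big),\\
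\varphi_{\zeta}\triangleq\underline{q}-\tfrac{L_{1}+L_{3}}{2},\qquad
\varphi_{c}\triangleq\tfrac{k_{c2}\underline{c}}{N}-\tfrac{k_{a}+L_{1}+L_{2}}{2},\\
\varphi_{a}\triangleq\tfrac{k_{a}}{2},\qquad
\varphi_{\theta}\triangleq k_{\theta}\underline{y}-\tfrac{L_{2}+L_{3}}{2},\\
\kappa_{c}\triangleq\mu\sup\Big(k_{c1}|F|+\frac{k_{c2}}{N}\sum_{k}|F_{k}-\epsilon_{k}'f_{k}|\Big),\\
\kappa_{a}\triangleq\tfrac{1}{2}\sup\nm{V'G\sigma'^{T}},\qquad\kappa\triangleq\tfrac{1}{4}\sup\epsilon'G\epsilon'^{T},\\
\kappa_{\theta}\triangleq k_{\theta}\bar{d}\sum_{j}\nm{Y_{j}}+y_{c}\bar{v}.
\end{gather*}
For $\mu=1$ and $y_{c}=0$, the inequalities $\varphi_{\zeta},\varphi_{c},\varphi_{\theta}>0$ are (35)--(37) of \cite{W17}. The other constants then also agree with \cite{W17}, except that $\kappa_{c}$ takes absolute values sample by sample and retains the factor $\frac{1}{2}$ in $F$. When these inequalities hold, let $\alpha\triangleq\frac{1}{2}\min\{\varphi_{\zeta},\varphi_{c},\varphi_{a},\varphi_{\theta},2\underline{k_{\zeta}}\}$ and
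\[
K^{2}\triangleq\frac{1}{\alpha}\Big(\kappa+\sum_{i\in\{c,a,\theta\}}\frac{\kappa_{i}^{2}}{2\varphi_{i}}\Big).
\]
Finally, let $\vlo_{L},\vhi_{L}$ be any comparison functions for $V_{L}\triangleq V+V_{c}+V_{a}+V_{P}$ on the ball, as in Lemma~\ref{lem:scalar}, and let $\Phi_{L}\triangleq\vlo_{L}^{-1}\circ\vhi_{L}$. They exist by \eqref{eq:gbd}.

\begin{thm}[Theorem 1 of \cite{W17}, corrected]\label{thm:orig}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold, that $\varphi_{\zeta},\varphi_{c},\varphi_{\theta}>0$, and that $K$ and $\nm{Z(t_{0})}$ are less than $\vhi_{L}^{-1}(\vlo_{L}(r_{Z}))$. Then the solution exists for all $t\geq t_{0}$ and satisfies $\nm{Z}<r_{Z}$. Moreover, $Z$ is UUB with bound $\vlo_{L}^{-1}(\vhi_{L}(K))$, and $\hat{u}-u^{*}$ is UUB.
\end{thm}
\begin{IEEEproof}
Write $x_{\zeta},x_{c},x_{a},x_{\theta}$ for the norms of $\zeta,\Wc,\Wa,\tht$, and let $v=-\frac{1}{2}R^{-1}g^{T}\sigma'^{T}W$. Then $\nm{v-u^{*}}_{R}^{2}\leq\kappa$ and $g(u-v)=\frac{1}{2}G\sigma'^{T}\Wa-gY_{c}\tht$. Hence \eqref{eq:hjb} gives the first line below, while \eqref{eq:dc} and \eqref{eq:Delta} give the second:
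\begin{align*}
\dot{V}&\leq-\underline{q}x_{\zeta}^{2}+\kappa+\kappa_{a}x_{a}+(L_{3}x_{\zeta}+y_{c}\bar{v})x_{\theta},\\
\dot{V}_{c}&\leq-\tfrac{k_{c2}\underline{c}}{N}x_{c}^{2}+(\kappa_{c}+L_{1}x_{\zeta}+L_{2}x_{\theta})x_{c}.
\end{align*}
Adding \eqref{eq:dP} and \eqref{eq:da} and using $2x_{i}x_{j}\leq x_{i}^{2}+x_{j}^{2}$ yields
\begin{align*}
\dot{V}_{L}&\leq\kappa-\varphi_{\zeta}x_{\zeta}^{2}-\underline{k_{\zeta}}\nm{\tilde{\zeta}}^{2}+\sum_{i\in\{c,a,\theta\}}(\kappa_{i}x_{i}-\varphi_{i}x_{i}^{2})\\
&\leq\alpha(K^{2}-\nm{Z}^{2}),
\end{align*}
because $\kappa_{i}x_{i}\leq\kappa_{i}^{2}/(2\varphi_{i})+\varphi_{i}x_{i}^{2}/2$. By Lemma~\ref{lem:scalar}, $\nm{Z}\leq\Phi_{L}(\max\{K,\nm{Z(t_{0})}\})<r_{Z}$ for as long as $Z$ is in the ball. The solution therefore never leaves the ball, and it exists for all time by \eqref{eq:gbd}. The second part of Lemma~\ref{lem:scalar} and \eqref{eq:pol} complete the proof.
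\end{IEEEproof}

Under either theorem, $Z$, $\Gamma$, and $\Gamma^{-1}$ are bounded. Hence so are the value estimate $\hat{W}_{c}^{T}\sigma$, the policy, the Bellman error, and the derivatives of the state and of the weights.

\section{Conclusion}

Under the rank assumptions and explicit bounds on the residuals and initial errors, ultimate boundedness for the station keeping controller follows from the HJB identity and four applications of one scalar lemma. Cross terms and the associated gain conditions appear only when the four Lyapunov functions are added, which yields the corrected form of the original theorem. Both results are local, and both retain Assumption~\ref{as:3} as a hypothesis on the trajectory.

\appendices

\section{Insufficiency of the printed conditions}

The following example satisfies Assumptions 1--3 and conditions (35)--(38) of \cite{W17} with the printed constants, for either order of the comparison functions in (38). Nevertheless, it has unbounded solutions that start arbitrarily close to $Z=0$. Throughout, $m$ is a sufficiently large constant.

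\emph{System.} Consider surge motion without current: $\dot{\eta}=\nu$ and $\dot{\nu}=-\theta\nu+\tau_{b}$, with true parameter $\theta=0$. Here $Y_{c}=0$. For $Q=\operatorname{diag}(1,2)$ and $R=1$, the value function is $V=2\eta^{2}+2\eta\nu+2\nu^{2}$, and $\nm{\zeta}^{2}\leq V\leq3\nm{\zeta}^{2}$.

Let $\chi$ be the disc of radius $4$, and take $l=N=1$, $\zeta_{1}=[0\ \ {-3}]^{T}$, $W=1$, and $\sigma=h(V)+\psi$. The function $h$ is smooth, with slope $h_{1}\in[0,1]$, and it is the identity on $[0,3]$ and constant on $[4,\infty)$. The function $\psi$ is smooth, is supported within distance $1$ of $\zeta_{1}$, and has $\psi'(\zeta_{1})=[-m/3\ \ 0]$. Then $\sigma$ is bounded, $\epsilon=0$ on the unit disc, and, for all values of the estimates,
\[
\omega_{1}=m,\qquad\delta_{1}=18+m\hat{W}_{c}.
\]
Record one data point with $\nu=1$ and an exact derivative, and set $\bar{d}=1/m$. Choose
\begin{gather*}
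k_{\zeta}=I,\quad k_{\theta}=2,\quad\Gamma_{\theta}=\Gamma(t_{0})=\overline{\Gamma}=\beta=1,\\
k_{c1}=k_{c2}=1/m,\quad k_{\rho}=1/m^{2},\quad k_{a}=m/2,
\end{gather*}
and a projection that is inactive on $[-2,2]$.

\emph{Hypotheses.} Since $\rho_{1}=1+\Gamma\leq2$, the assumptions hold with $\underline{y}=1$ and $\underline{c}=m^{2}/2$. On the ball $\nm{Z}\leq1$, the regressor $\omega$ is bounded independently of $m$. Thus $\Gamma=1$ there by \eqref{eq:gbd}, and $\vlo_{L}(s)=s^{2}/2$ and $\vhi_{L}(s)=3s^{2}$ are valid. The constants printed in \cite{W17} satisfy
\begin{gather*}
\varphi_{\zeta}=1,\quad\varphi_{c}=\tfrac{m}{4}-O(1),\quad\varphi_{a}=\tfrac{m}{4},\quad\varphi_{\theta}\geq1,\quad\alpha=\tfrac{1}{2},\\
\kappa_{c}=1+O(1/m),\quad\kappa_{a}=10,\quad\kappa_{\theta}=2/m,\quad\kappa=0.
\end{gather*}
Hence (35)--(37) hold. Also $K^{2}=O(1/m)$, so $K<1/\sqrt{6}$ and (38) holds in either order. The factor missing from $\kappa_{c}$ is $\omega_{1}/\rho_{1}=m/2$.

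\emph{Divergence.} Start at $t_{0}=0$ with $\eta=\nu=b$, where $b>0$ is arbitrary, and with all estimation errors zero. Then $Z_{P}\equiv0$ by \eqref{eq:dP}. While $\eta,\nu>0$ and $|\hat{W}_{c}|,|\hat{W}_{a}|<2$, the regressor $\omega$ vanishes unless $V<4$. Therefore $\omega$ and $\omega\delta$ are bounded independently of $m$ and $b$. It follows that $\Gamma=1$ and
\[
\big|\dot{\hat{W}}_{c}+9+\tfrac{m}{2}\hat{W}_{c}\big|\leq1,\qquad
\dot{\hat{W}}_{a}=\tfrac{m}{2}(\hat{W}_{c}-\hat{W}_{a}).
\]
For $m\geq20$, both weights thus remain in $[-1,1]$, and integration gives
\[
\hat{W}_{a}(t)\leq2\big(1+\tfrac{mt}{2}\big)e^{-mt/2}-\tfrac{16}{m}.
\]
For large $m$, the right side is negative for all $t\geq0.1$.

Meanwhile, $\dot{\nu}=-\hat{W}_{a}h_{1}(V)(\eta+2\nu)$, so $\nm{\dot{\zeta}}\leq3\nm{\zeta}$. On $[0,0.1]$ the state moves by at most $(e^{0.3}-1)\sqrt{2}\,b<b$, and so $\eta$ and $\nu$ stay positive. From then on, $\dot{\nu}\geq0$ and $\dot{\eta}\geq\nu(0.1)>0$. The stated conditions on $\eta$, $\nu$, and the weights therefore hold for all time, and $\eta(t)\to\infty$.

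\end{document}
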